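# The Price of a Norm: Computing Euclidean Proximity Operators from Non-Euclidean Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many evaluations of a non-Euclidean proximity operator are needed to compute the Euclidean proximity operator of the same convex function. For the $\ell_1$- and $\ell_\infty$-norms on $\mathbb R^p$, we show that the deterministic complexity at constant relative accuracy is $\sqrt p$, up to a factor $\log^2p$. For the spectral and nuclear norms on $d\times d$ matrices, it is $\Theta(\sqrt d\log(1/\epsilon))$. We also prove a polynomial lower bound for every atomic norm with polynomially many atoms. In contrast, for the $\ell_q$-norm with $1<q<\infty$, the complexity is bounded independently of the dimension. The lower bounds place no restriction on the queries or on the computation between them.

## 1 Introduction

Proximal gradient methods solve the composite convex problem

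$$\min_{x\in\mathbb R^p} f(x)+g(x) \tag{1}$$

by repeatedly evaluating the Euclidean proximity operator of the regularizer $g$:

$$x^\star=\arg\min_x\ g(x)+\tfrac12\|x-y\|_2^2. \tag{2}$$

This step is often the bottleneck. El Halabi, Hsieh, Vu, Nguyen and Cevher [5] proposed a general proximal gradient method (GPM) that replaces it with

$$\operatorname{prox}_g(u,z,L)=\arg\min_x\ g(x)+\varphi(x),\qquad \varphi(x)=\langle z,x\rangle+\tfrac L2\|x-u\|^2, \tag{3}$$

where the norm is chosen to suit $g$. They give efficient procedures for (3) in atomic norms, including cases where they knew of no efficient procedure for (2).

This raises a basic question: *how much easier can a change of norm make the proximity operator?* If a few calls to (3) always sufficed to compute (2), little could be gained. We therefore study the number of calls that this conversion requires.

The analogous question for linear minimization oracles is well studied [4]. Projection reduces to $\tilde O(p)$ linear minimizations [10], and Frank–Wolfe methods need $\Omega(p)$ of them [8]. Linear minimization restricted to a small Euclidean ball is already a projection [13], and such local steps are analyzed for general norms in [14]. Garber [6] proves lower bounds for weak proximal oracles, which relax (2) but keep the Euclidean norm. The non-Euclidean lower bounds of [7] count gradients of $f$, so they say nothing about (2), where $f$ is known. To our knowledge, no lower bound was known for computing (2) from (3).

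Our contributions are as follows:

- We compute (2) to relative accuracy $\epsilon$ with $\lceil D\log(1/\epsilon)\rceil$ calls to (3), where $D$ is the distortion of the norm. For $\ell_q$-norms with $1<q<\infty$, $D$ can be replaced by a constant depending only on $q$ (cf. Sect. 2).
- We construct a resisting oracle for (3). It gives a lower bound of $\Omega((p/\log m)^{1/3})$ calls for every atomic norm with $m$ atoms (cf. Sect. 3.1).
- We prove that $\Theta(\sqrt d\log(1/\epsilon))$ calls are necessary and sufficient for the spectral and nuclear norms (cf. Sect. 3.2).
- As our main result, we prove that $\tilde\Theta(\sqrt p)$ calls are necessary and sufficient for the $\ell_1$- and $\ell_\infty$-norms, the two norms used in the experiments of [5] (cf. Sect. 4).

### 1.1 Preliminaries and notation

Let $\Gamma_0$ be the set of proper closed convex functions, and let $\iota_K$ be the indicator of a set $K$. Logarithms are natural, $C$ is a large absolute constant, and dimensions are assumed to exceed an absolute constant. On matrices, $\|\cdot\|_2$ denotes the Frobenius norm. If $\alpha\|x\|_2\le\|x\|\le\beta\|x\|_2$ with optimal constants, the *distortion* of the norm is $D=\beta/\alpha$.

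A *call* submits any $(u,z,L)$ with $L>0$. It receives some pair $(x,h)$ with

$$h\in\partial\varphi(x),\qquad -h\in\partial g(x). \tag{4}$$

Thus $x$ solves (3) and $h$ certifies this. The vector $z-h$ is the multiplier used by the accelerated GPM of [5].

**Definition 1.** *An algorithm is given $y$, a starting point $u^0$ and a bound $R\ge\|u^0-x^\star\|_2$. We denote by $N(\epsilon)$ the least number of calls with which a deterministic algorithm returns $\hat x$ satisfying*

$$\|\hat x-x^\star\|_2\le\epsilon\|u^0-x^\star\|_2$$

*for every $g\in\Gamma_0$, every input, and all answers obeying (4).*

The generalized Moreau decomposition of [5] has the following consequence.

**Lemma 1.** *A norm and its dual norm have the same complexity $N(\epsilon)$.*

All proofs are in the Appendix.

## 2 From any norm to the Euclidean norm: Warm-up

Applying GPM to (2) gives a linear rate governed by $D^2$ [5, Theorem 1]. Algorithm 1 reduces this to $D$ by moving along the sum of the primal and dual residuals.

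**Algorithm 1** (Euclidean prox from a general prox). For $k=0,1,\dots$:

1. Call the oracle at $(u^k,\ u^k-y,\ 1/(\alpha\beta))$ and receive $(x,h)$.
2. Set $a=x-u^k$ and $b=h-(u^k-y)$.
3. Set $u^{k+1}=u^k+(a+b)/(D+1)$.

**Theorem 1.** *The iterates satisfy $\|u^{k+1}-x^\star\|_2^2\le\frac{D-1}{D+1}\|u^k-x^\star\|_2^2$. Hence $N(\epsilon)\le\lceil D\log(1/\epsilon)\rceil$.*

The correction in step 3 is in the spirit of hybrid and warped proximal methods [15, 3]. By John's theorem, $D\le\sqrt p$ for every norm invariant under signed permutations. For example, $O(\sqrt p\log(1/\epsilon))$ calls to the $\ell_\infty$-operator for the latent group Lasso in [5] yield the Euclidean operator, however much the groups overlap.

Distortion does not determine the complexity. By placing $u$ far away, an algorithm can exploit the local shape of the unit sphere.

**Proposition 1.** *Suppose that $\frac12\|\cdot\|^2$ is twice continuously differentiable near some point, where its Hessian is positive definite with condition number $\kappa$. Then $N(\epsilon)\le\lceil\sqrt{2\kappa}\log(1/\epsilon)\rceil$. For the $\ell_q$-norm with $1<q<\infty$, this holds with $\kappa=\max\{q-1,1/(q-1)\}$.*

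For $q=\log p$, the $\ell_q$-norm is within a factor $e$ of the $\ell_\infty$-norm, yet it needs only $O(\sqrt{\log p})$ calls at constant accuracy. A lower bound for $\ell_\infty$ must therefore use the exact shape of the cube.

## 3 A resisting oracle for the general proximity operator

Following the resisting oracle method [12], we take $y=u^0=0$ and $g=\iota_K$, and build the polytope $K$ while answering $T$ calls.

After round $j$ we have a polytope $K_j=\operatorname{conv}(v_1,\dots,v_j)$ and a *base point* $c_j$. Initially $K_0=\emptyset$ and $c_0=0$. The answers $(x_i,h_i)$ will satisfy

$$x_i\in K_j,\qquad \ell_i(x):=\langle h_i,x-x_i\rangle\ge0\ \text{ on }K_j\cup\{c_j\}\qquad(i\le j). \tag{5}$$

So no answer excludes the base point from $K$. We aim to keep $c_j$ near the origin and $K_j$ far from it. Each round moves the base point along a short vector $w_j$, and may displace the new vertex by a long vector $f_j$.

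We say that a pair *solves* a polytope $P$ if it satisfies (4) for $g=\iota_P$ and the current call. Round $j$ also uses a level $s$, defined in step 2 below. Write $c=c_{j-1}$, and for $\theta\in\mathbb R_+^{j-1}$ put

$$\nu(\theta)=1+\sum_i\theta_i,\qquad X(\theta)=c-u+\sum_i\theta_i(v_i-u).$$

Define the convex set

$$\Theta=\Big\{(\theta,t)\in\mathbb R_+^{j}:\ \Big\langle z,c+\sum_i\theta_iv_i\Big\rangle+\frac{Lt^2}{2\nu(\theta)}\le s\,\nu(\theta)\Big\}.$$

A *witness* of a vector $w\perp z$ is a pair $(\theta,t)\in\Theta$ with $\|X(\theta)+w\|\le t$. It shows that

$$\varphi\Big(\frac{c+w+\sum_i\theta_iv_i}{\nu(\theta)}\Big)\le s. \tag{6}$$

A convex combination of witnesses is a witness of the corresponding combination of vectors.

**Algorithm 2** (Round $j$ of the resisting oracle, on the call $(u,z,L)$).

1. Let $E$ be the orthogonal complement of $z$ and of all $h_i,w_i,f_i$ with $i<j$. Choose a compact symmetric set $W\subset E$ containing $0$.
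2. Let $s=\max_{w\in W}\min\{\varphi(x):x\in\operatorname{conv}(K_{j-1},c+w)\}$, attained at $w_j$. Let $(x,h)$ solve $\operatorname{conv}(K_{j-1},c+w_j)$, with $x\in K_{j-1}$ if possible. Put $E'=E\cap\{h,w_j\}^\perp$.
3. If $x\in K_{j-1}$, take an *idle step*. Reset $w_j$ to $0$ if $\langle h,w_j\rangle<0$. Choose any $f_j\in E'$, set $v_j=c+w_j+f_j$, and answer $(x,h)$.
4. Otherwise take one of the following steps, and answer with any pair that solves $K_j$.
   - *Far step:* choose $f_j\in E'$ such that $2f_j$ has a witness, and set $v_j=c+w_j+f_j$.
   - *Mixing step:* choose a witness $(\theta,t)$ of $0$, and set $f_j=0$ and $v_j=\big(2(c+w_j)+\sum_i\theta_iv_i\big)/\big(2+\sum_i\theta_i\big)$.
5. Set $c_j=c+2w_j$.

The spaces $E$ and $E'$ have codimension at most $3j-2$ and $3j$. All the vectors $w_i$ and $f_i$ are mutually orthogonal.

**Lemma 2.** *Algorithm 2 maintains (5). In every non-idle round, each $w\in W$ has a witness.*

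The task is thus geometric: given that short vectors have witnesses, find a long vector that has one.

**Lemma 3.** *Let $M\ge2$ be an integer with $3T+M+1\le p$, and let $W$ be the Euclidean ball of radius $1/M$ in $E$. Suppose that every non-idle round admits a far step with $\|f_j\|_2=1$. Then every deterministic algorithm making $T$ calls has, on some instance,*

$$\|\hat x-x^\star\|_2>\tfrac14(1-2/M)^T\|x^\star\|_2 .$$

### 3.1 Atomic norms with finitely many atoms

Helly's theorem provides far steps for any polyhedral norm with few facets. Lemma 1 transfers the resulting bound to the atomic norms considered in [5].

**Theorem 2.** *If the unit ball is a polytope with at most $m$ vertices, or with at most $m$ facets, then $N(1/5)\ge(p/\log m)^{1/3}/C$.*

### 3.2 Spectral and nuclear norms

These two norms have distortion $\sqrt d$, and Algorithm 1 is optimal for them.

**Theorem 3.** *For the spectral and nuclear norms on $\mathbb R^{d\times d}$, and for $e^{-\sqrt d}\le\epsilon\le1/5$,*

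$$N(\epsilon)=\Theta\big(\sqrt d\,\log(1/\epsilon)\big).$$

The proof finds a witness of $0$ at which half of the singular values can be increased. It uses the following fact, which we obtain from a random walk confined to subspaces, as in discrepancy theory [11].

**Lemma 4.** *Let $\mathcal V$ be a space of symmetric $r\times r$ matrices with $I\in\mathcal V$ and $\dim\mathcal V\le k$. There are $\gamma\in\mathbb R^r$ and $0\preceq Z\preceq I$ such that $\gamma\gamma^T-Z\perp\mathcal V$ and $\|\gamma\|_2^2\ge r-k$.*

## 4 The $\ell_1$- and $\ell_\infty$-norms

**Theorem 4.** *For the $\ell_1$- and $\ell_\infty$-norms on $\mathbb R^p$, and for $0<\epsilon\le2/5$,*

$$\frac{\sqrt p}{C\log^2p}\ \le\ N(\epsilon)\ \le\ \big\lceil\sqrt p\,\log(1/\epsilon)\big\rceil .$$

*The lower bound holds already for indicators of polytopes in the $\ell_\infty$ case, and for their support functions in the $\ell_1$ case.*

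Helly's theorem loses a factor $\sqrt T$ because a witness has up to $T$ free parameters. We use mixing steps to reduce their effective number to $O(\log p)$. The next lemma controls the cost of doing so. It says that any finite set carries a convex potential of small range that has, at each point, a kink in all but logarithmically many directions.

**Lemma 5.** *Let $\mathcal S$ be a set of at most $p$ points in the Euclidean unit ball of $\mathbb R^T$. There are a function $\Phi:\mathcal S\to[-3\sqrt{\log p},0]$, vectors $m_x$, and orthogonal projectors $Q_x$ with $\dim\ker Q_x\le4\log p+1$, such that*

$$\Phi(x')\ge\Phi(x)+\langle m_x,x'-x\rangle+\tfrac12\|Q_xx'\|_2\qquad(x,x'\in\mathcal S).$$

**Sketch of proof of Theorem 4.** In each round, one of two things happens. All witnesses may concentrate near one subspace of dimension $O(\log p)$. Then an average of $O(\log p)$ witnesses leaves room in most coordinates of the cube, and a dense far vector fits. Otherwise some witness is spread over many directions, and we use it for a mixing step. Mixing pulls the new vertex toward the base point, but Lemma 5 bounds the accumulated pull.

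**Remark 1.** Problem (2) is an instance of (1) with a known quadratic $f$. Our lower bounds therefore apply to every deterministic method that approximates minimizers of (1) while accessing $g$ only through (3), even with unlimited gradient evaluations.

**Remark 2.** These are black-box bounds, with a worst-case choice among the pairs satisfying (4). They do not bound the arithmetic cost for a particular $g$. We leave open the randomized complexity and the logarithmic factors in Theorem 4.

## 5 Appendix

### 5.1 Proof of Lemma 1

By translation, assume $y=0$. The conjugate of $\frac L2\|\cdot\|^2$ is $\frac1{2L}\|\cdot\|_*^2$, and conjugation inverts subdifferentials. Hence $(x,h)$ answers $(u,z,L)$ for $(g,\|\cdot\|)$ if and only if $(-h,-x)$ answers $(-z,-u,1/L)$ for $(g^*,\|\cdot\|_*)$. Likewise, $-x^\star\in\partial g(x^\star)$ shows that the solution of (2) for $g^*$ is $-x^\star$. An algorithm for either norm can thus be simulated with the other, call for call. □

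### 5.2 Proof of Theorem 1

Write $u=u^k$ and $\xi=x^\star-u$. We have $y-u-b\in\partial g(u+a)$ and $y-u-\xi\in\partial g(u+\xi)$. Monotonicity gives $\langle a-\xi,\xi-b\rangle\ge0$, that is,

$$\langle\xi,a+b\rangle\ge\|\xi\|_2^2+\langle a,b\rangle. \tag{7}$$

Since $b\in\partial(\frac L2\|\cdot\|^2)(a)$, we have $\langle a,b\rangle=L\|a\|^2=\|b\|_*^2/L$. Also $\|a\|_2\le\|a\|/\alpha$ and $\|b\|_2\le\beta\|b\|_*$. With $L=1/(\alpha\beta)$, both $\|a\|_2^2$ and $\|b\|_2^2$ are therefore at most $D\langle a,b\rangle$. Hence

$$\|a+b\|_2^2\le2(D+1)\langle a,b\rangle. \tag{8}$$

Expanding the square and using (7) and (8),

$$\Big\|\xi-\frac{a+b}{D+1}\Big\|_2^2\le\Big(1-\frac2{D+1}\Big)\|\xi\|_2^2 .$$

Finally, $\frac{D-1}{D+1}\le e^{-2/D}$. □

### 5.3 Proof of Proposition 1

Let $\omega=\frac12\|\cdot\|^2$, let $x_0$ be the given point, and in this proof put $D=\sqrt{2\kappa}$. There are $\mu,\delta>0$ such that $\mu I\preceq\nabla^2\omega\preceq D^2\mu I$ within Euclidean distance $\delta$ of $x_0$. Put $L=1/(\mu D)$ and $\rho=3(D+1)R/\delta$. Run Algorithm 1 with the call at $u=u^k$ replaced by

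$$\big(u-\rho x_0,\ \ u-y-L\nabla\omega(\rho x_0),\ \ L\big).$$

Then $a$ minimizes $g(u+a)+\langle u-y,a\rangle+r(a)$, where

$$r(a)=L\big[\omega(\rho x_0+a)-\langle\nabla\omega(\rho x_0),a\rangle\big].$$

We have $\nabla r(0)=0$. By homogeneity, $D^{-1}I\preceq\nabla^2r\preceq DI$ on the ball $\mathcal B=\{\|a\|_2\le3(D+1)R\}$.

Assume inductively that $\|\xi\|_2\le R$. Consider first the minimizer $a$ over $\mathcal B$, and let $b=\nabla r(a)$. Inequality (7) holds by monotonicity of $\partial(g+\iota_{u+\mathcal B})$. Inequality (8) holds because $b=\bar Ha$ for a symmetric $\bar H$ with spectrum in $[1/D,D]$. Together they give

$$\|a\|_2\le\|a+b\|_2\le2(D+1)R.$$

So $a$ is interior to $\mathcal B$, and is the unique global minimizer. The proof of Theorem 1 now applies.

For the $\ell_q$-norm, the Hessian at $\mathbf 1$ is $p^{2/q-1}[(q-1)I+(2-q)\mathbf 1\mathbf 1^T/p]$. Its eigenvalues are proportional to $q-1$ and $1$. □

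### 5.4 Proof of Lemma 2

In a non-idle round, $\varphi>s$ on $K_{j-1}$. For $w\in W$, some point of $\operatorname{conv}(K_{j-1},c+w)$ has $\varphi\le s$, so it puts positive weight on $c+w$. Dividing its other weights by this one gives $\theta$, and $(\theta,\|X(\theta)+w\|)$ is a witness.

For $i<j$, the inequalities in (5) persist because $w_j,f_j\perp h_i$. It remains to treat the new answer. Let $\ell=\langle h,\cdot-x\rangle$ for the pair of step 2. Then $\ell\ge0$ on $K_{j-1}\cup\{c+w_j\}$, and $\varphi\ge s+\ell$ everywhere.

In an idle step, $\ell_j=\ell$. If $\langle h,w_j\rangle<0$, then $\ell(c)\ge0$ and $w_j$ is reset to $0$. Otherwise $\ell(c+2w_j)\ge\ell(c+w_j)\ge0$. As $f_j\perp h$, (5) holds in both cases.

In a far or mixing step, $\ell(v_j)\ge0$, again because $f_j\perp h$. Hence $\varphi\ge s$ on $K_j$, and in particular $\varphi(x_j)\ge s$. Since the answer solves $K_j$, we have $\ell_j\ge0$ on $K_j$. Let $(\theta,t)$ be the witness of $2f_j$ used in the step. From (6) and $\ell_j\le\varphi-\varphi(x_j)$,

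$$\ell_j(c+2f_j)+\sum_i\theta_i\ell_j(v_i)\le0 .$$

Put $\theta'=0$ in a far step and $\theta'=\theta$ in a mixing step. In both cases,

$$0\le\Big(2+\sum_i\theta_i'\Big)\ell_j(v_j)=\ell_j(c+2w_j)+\ell_j(c+2f_j)+\sum_i\theta'_i\ell_j(v_i)\le\ell_j(c_j).\qquad\square$$

### 5.5 Proof of Lemma 3

Put $\eta=1/M$ and $R=\sqrt{5/M}$. Run Algorithm 2 with idle and far steps only, always choosing a unit vector $f_j$. Once $\hat x$ is returned, choose orthonormal vectors $f_{T+1},\dots,f_{T+M}$ orthogonal to $\hat x$ and to all earlier $h_i,w_i,f_i$. For these indices put $w_j=0$ and $v_j=c_T+f_j$. By (5), all answers are valid for $K=\operatorname{conv}(v_1,\dots,v_{T+M})$.

Every vertex has the form $v_j=f_j+w_j+2\sum_{i<j}w_i$. The average of the first $M$ vertices has squared norm at most $1/M+4M\eta^2=R^2$, so $\|x^\star\|_2\le R$.

Write $x^\star=\sum_j\lambda_jv_j$ as a convex combination, and let $\Lambda_j=\sum_{i\ge j}\lambda_i$. The coefficient of $w_j$ in $x^\star$ lies in $[0,2\Lambda_j]$. If $\lambda_j>0$, optimality gives

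$$0\le\langle x^\star,v_{j+1}-v_j\rangle\le\lambda_{j+1}-\lambda_j+4\eta^2\Lambda_j .$$

The right side is also nonnegative if $\lambda_j=0$. It follows that

$$\lambda_{j+1}+2\eta\Lambda_{j+1}\ge(1-2\eta)(\lambda_j+2\eta\Lambda_j).$$

The last $M$ weights are equal by symmetry, so $\lambda_{T+1}+2\eta\Lambda_{T+1}=3\lambda_{T+1}$. Since $\Lambda_1=1$, we obtain $3\lambda_{T+1}\ge2\eta(1-2\eta)^T$. Therefore

$$\|\hat x-x^\star\|_2\ge\sqrt M\,\lambda_{T+1}\ge\frac{2}{3\sqrt5}(1-2\eta)^TR .$$

As $2/(3\sqrt5)>1/4$, this proves the claim for $M\ge3$, the only case used below. For $M=2$ the claim is just that $\hat x\ne x^\star$ on some instance. There, $\lambda_j>0$ gives $\lambda_{j+1}>0$ or $\Lambda_{j+1}>0$, since $\Lambda_{j+1}=0$ would make $\langle x^\star,v_{j+1}-v_j\rangle\le-\frac34\lambda_j<0$. Thus $\Lambda_{T+1}>0$, as required. □

### 5.6 Proof of Theorem 2

By Lemma 1, assume $\|x\|=\max_{l\le m}\langle a_l,x\rangle$. Let $1\le T\le(p/\log m)^{1/3}/C$ and $M=10T$. Consider a non-idle round, with $W$ as in Lemma 3.

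For a set $J$ of at most $T+1$ indices, let $P_J$ be the orthogonal projector onto $\operatorname{span}\{P_Ea_l:l\in J\}$. Let $f_j$ be a uniform unit vector in $E'$, whose dimension is at least $p/2$. By concentration on the sphere and a union bound, with positive probability all $J$ satisfy

$$\|P_Jf_j\|_2=O\big(\sqrt{T\log m/p}\big)\le\frac1{2M}.$$

Fix such an $f_j$, and define convex sets in $\mathbb R^j$ by

$$\Theta_l=\{(\theta,t)\in\Theta:\langle a_l,X(\theta)+2f_j\rangle\le t\}.$$

The vector $2P_Jf_j$ lies in $W$, so it has a witness. For $l\in J$ we have $\langle a_l,P_Jf_j\rangle=\langle a_l,f_j\rangle$, so this witness lies in $\bigcap_{l\in J}\Theta_l$. By Helly's theorem, all the sets $\Theta_l$ have a common point, which is a witness of $2f_j$. Lemma 3 gives relative error greater than $\frac14\cdot\frac45=\frac15$. □

### 5.7 Proof of Lemma 4

Fix an integer $n$ and independent uniform sign vectors $\zeta_l$. Starting from $\gamma_0=0$, let $P_l$ be the orthogonal projector onto $\{V\gamma_l:V\in\mathcal V\}^\perp$, and set

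$$\gamma_{l+1}=\gamma_l+n^{-1/2}P_l\zeta_l .$$

Put $Z_n=\frac1n\sum_{l<n}P_l$. Then $0\preceq Z_n\preceq I$ and $\operatorname{tr}Z_n\ge r-k$.

For $V\in\mathcal V$ the cross terms vanish, so

$$\langle V,\gamma_n\gamma_n^T-Z_n\rangle=\frac1n\sum_{l<n}\big(\zeta_l^TP_lVP_l\zeta_l-\langle V,P_l\rangle\big).$$

The summands are martingale differences of variance at most $2\|V\|_2^2$. Summing over an orthonormal basis of $\mathcal V$, we find an outcome in which the projection of $\gamma_n\gamma_n^T-Z_n$ onto $\mathcal V$ has squared norm at most $2k/n$.

Since $I\in\mathcal V$, these outcomes satisfy $\|\gamma_n\|_2^2-\operatorname{tr}Z_n\to0$. They are therefore bounded, and any limit point has the required properties. □

### 5.8 Proof of Theorem 3

The upper bound is Theorem 1. By Lemma 1, it suffices to treat the spectral norm. Let $T\le d/20$, $M=\lfloor\sqrt d/64\rfloor$ and $\eta=1/M$. We verify the hypothesis of Lemma 3 in a non-idle round.

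Choose finitely many vectors in $W$ whose convex hull contains $W/2$, and a witness of each. Let $\Pi$ be the convex hull of these witnesses. It is compact, and contains a witness of every $w\in W/2$. For $\delta>0$ put

$$S(t,X)=\begin{pmatrix}(t+\delta)I&-X\\-X^T&(t+\delta)I\end{pmatrix}.$$

Maximize $\log\det S(t,X(\theta))$ over the points of $\Pi$ where this matrix is positive definite. A witness of $0$ is such a point. Let $(\theta^0,t^0)$ be a maximizer, with matrix $S_0$. First-order optimality gives

$$\langle S_0^{-1},S(t,X(\theta))\rangle\le2d\qquad\text{for all }(\theta,t)\in\Pi. \tag{9}$$

Work in singular bases, so that $X(\theta^0)=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ in decreasing order. Let $r=\lceil d/2\rceil$ and $\Delta=t^0+\delta-\sigma_r>0$. We claim that $\Delta\ge\eta/16$.

Regard a symmetric $r\times r$ matrix $B$ as a $d\times d$ matrix by padding with zeros, and put $\widehat B=\frac12\begin{pmatrix}B&B\\B&B\end{pmatrix}$. Then

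$$\langle\widehat B,S(t,X)\rangle=(t+\delta)\operatorname{tr}B-\langle B,X\rangle .$$

For $i\le r$, the vector $(e_i,e_i)$ is an eigenvector of $S_0$ with eigenvalue at most $\Delta$. Hence $S_0^{-1}\succeq\widehat{I_r}/\Delta$.

Impose the following linear conditions on $B$, of which there are at most $4T$:

$$\operatorname{tr}B=0,\qquad B\in E,\qquad B\perp X(\theta)\text{ for all }\theta,\qquad \langle S_0^{-1},S(0,B)-S(0,0)\rangle=0 .$$

Lemma 4 gives a solution $B=\gamma\gamma^T-Z$ with $B\succeq-I_r$ and $\|B\|_2\ge r-4T-1\ge d/4$. In particular, $Y=S_0^{-1}+\widehat B/\Delta\succeq0$.

Let $w=\eta B/(2\|B\|_2)$, with witness $(\theta,t)\in\Pi$. By (9) and the conditions on $B$,

$$0\le\langle Y,S(t,X(\theta)+w)\rangle\le2d-\frac{\langle B,w\rangle}\Delta\le2d-\frac{\eta d}{8\Delta}.$$

This proves the claim. Letting $\delta\to0$ along a convergent subsequence yields a witness $(\theta,t)$ of $0$ with $\sigma_r(X(\theta))\le t-\eta/16$.

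In the singular bases of this $X(\theta)$, consider the diagonal matrices in $E'$ that are supported on indices $i\ge r$ and have entries in $[-\eta/16,\eta/16]$. The pair $(\theta,t)$ is a witness of each of them. They form a section of a cube of dimension at least $d/2$ by at most $3T$ equations. A vertex of this section has at least $d/4$ entries equal to $\pm\eta/16$, so its norm is at least $\eta\sqrt d/32\ge2$. Scaling it down gives $2f_j$ with $\|f_j\|_2=1$.

By Lemma 3, accuracy $\epsilon$ requires either $T>d/20$ or $(1-2/M)^T<4\epsilon$. In the stated range of $\epsilon$, each implies $T=\Omega(\sqrt d\log(1/\epsilon))$. □

### 5.9 Proof of Lemma 5

We use the potential of an optimal transport from a standard Gaussian vector $\zeta$ to the uniform measure on $\mathcal S$, obtained as in [1]. Let $n=|\mathcal S|$, and minimize over $\Phi\in\mathbb R^{\mathcal S}$ the convex function

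$$\frac1n\sum_x\Phi(x)+\mathbb E\max_x\big(\langle\zeta,x\rangle-\Phi(x)\big).$$

It is invariant under adding constants and is at least $\frac1n\sum_x\Phi(x)-\min\Phi$. So a minimizer exists, and we normalize it by $\max\Phi=0$. Ties in the maximum have probability zero, so the function is differentiable. Stationarity says that each convex cell

$$V_x=\{\zeta:\langle\zeta,x'-x\rangle\le\Phi(x')-\Phi(x)\ \text{ for all }x'\in\mathcal S\}$$

has probability $1/n$.

Let $m_x$ and $\Sigma_x$ be the mean and covariance of $\zeta$ conditioned on $V_x$, and let $\sigma_i$ be the eigenvalues of $\Sigma_x$. The conditional law has relative entropy $\log n$ with respect to the standard Gaussian. Since Gaussians maximize entropy for a given covariance,

$$\log n\ge\tfrac12\|m_x\|_2^2+\tfrac12\sum_i(\sigma_i-1-\log\sigma_i).$$

Thus $\|m_x\|_2\le\sqrt{2\log p}$, and at most $4\log p$ eigenvalues are below $1/4$. As $m_x\in V_x$, we have $\Phi(x)-\Phi(x')\le2\|m_x\|_2\le3\sqrt{\log p}$. This gives the range of $\Phi$.

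Let $Q_x$ be the orthogonal projector whose kernel is spanned by $x$ and the eigenvectors with eigenvalue below $1/4$. For $x'\ne x$, conditionally on $V_x$, the variable

$$U=\Phi(x')-\Phi(x)-\langle\zeta,x'-x\rangle$$

is nonnegative. It has a log-concave density by Prékopa's theorem. Every nonnegative variable with a log-concave density satisfies $\mathbb EU^2\le2(\mathbb EU)^2$ [9]. Hence

$$\mathbb EU\ge\sqrt{\operatorname{Var}U}\ge\tfrac12\|Q_x(x'-x)\|_2=\tfrac12\|Q_xx'\|_2 .$$

This is the required inequality. The case $x'=x$ is trivial. □

### 5.10 Proof of Theorem 4

The upper bound is Theorem 1. By Lemma 1 and its proof, it suffices to treat the $\ell_\infty$-norm. Let $1\le T\le\sqrt p/(C\log^2p)$, and put

$$H=24\sqrt{\log p},\qquad n=8\log p+4,\qquad \Gamma=\frac1{16H(n+1)},\qquad \tau=\frac{\Gamma}{4\sqrt{\log p}} .$$

Since $1/\tau=O(\log^2p)$, a large enough $C$ ensures

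$$\tau\sqrt p\ge32T,\qquad 7T^2+6T(n+1)+3T\le p/2. \tag{10}$$

Give the algorithm $R=2\sqrt{2T}$, and run Algorithm 2 with

$$W=\{w\in E:\|w\|_2\le1,\ |\operatorname{supp}w|\le6T\}.$$

Let $F$ be the $p\times T$ matrix whose columns are the vectors $f_i$ chosen so far, with the remaining columns zero. Every vertex satisfies

$$v_j\in F\phi_j+\operatorname{span}(w_1,\dots,w_j),$$

where $\phi_j=e_j$ after an idle or far step, and $\phi_j=\sum_i\theta_i\phi_i/(2+\sum_i\theta_i)$ after a mixing step. Each $\phi_j\in\mathbb R^T$ is nonnegative, is supported on non-mixing rounds, and has $\|\phi_j\|_1\le1$.

**Step 1: Random far vectors.** In idle and far steps we take $f_j=\tau P_j\zeta_j$. Here $\zeta_j$ is a fresh uniform sign vector, and $P_j$ is the orthogonal projector onto a subspace of $E'$ of dimension at least $p/2$, chosen before $\zeta_j$. For an idle step this subspace is $E'$. For a far step it is constructed in Step 3.

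We abort as soon as one of the following conditions fails:

- (a) Each sampled vector has $\|f_j\|_\infty\le\Gamma$ and $\|f_j\|_2\ge\tau\sqrt p/2$.
- (b) $\|F^T\chi\|_2\le\Gamma T$ for every $\chi\in\{0,\pm1\}^p$ with exactly $T$ nonzero entries.

By Hoeffding's inequality, the first part of (a) fails with probability at most $2p^{-7}$ per round. The variable $\|P_j\zeta_j\|_2^2$ has mean $\operatorname{rank}P_j$ and variance at most $2\operatorname{rank}P_j$. So the second part fails with probability at most $16/p$ per round.

For (b), fix $\chi$. Conditionally on the past, $\langle\chi,f_j\rangle$ is subgaussian with variance proxy $\tau^2T$. Leaving all columns after an abort equal to zero, we get

$$\mathbb E\exp\big(\|F^T\chi\|_2^2/(4\tau^2T)\big)\le2^{T/2}.$$

By Markov's inequality and a union bound, (b) fails with probability at most $(2p)^T2^{T/2}p^{-4T}$.

These probabilities sum to less than $1$, so some outcome never aborts. Condition (b) has the following consequence:

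$$\text{for each }\psi\in\mathbb R^T,\text{ fewer than }T\text{ coordinates }k\text{ have }|(F\psi)_k|>\Gamma\|\psi\|_2. \tag{11}$$

Indeed, the signs on $T$ such coordinates would form a vector $\chi$ violating (b).

**Step 2: The choice of step.** Consider a non-idle round $j$. Let

$$\mathcal Q=\{Q\in\mathbb R^{T\times T}:0\preceq Q\preceq I,\ \operatorname{tr}(I-Q)\le4\log p+1\}.$$

If some witness $(\theta,t)$ of $0$ satisfies

$$\sum_i\theta_i\|Q\phi_i\|_2>H\qquad\text{for all }Q\in\mathcal Q, \tag{12}$$

we take the mixing step with that witness.

Suppose there is no such witness. The sum in (12) is linear in $\theta$ and convex in $Q$. The witnesses of $0$ form a convex set, and $\mathcal Q$ is compact and convex. By the minimax theorem, a single $Q\in\mathcal Q$ satisfies $\sum_i\theta_i\|Q\phi_i\|_2\le H$ for all witnesses of $0$.

Let $A$ be the span of the eigenvectors of $Q$ with eigenvalue below $1/2$, so that $\dim A\le n-2$. Put $\psi_i=P_{A^\perp}\phi_i$. Then $\|\psi_i\|_2\le2\|Q\phi_i\|_2$.

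Using Lemma 2, fix a witness $(\theta^w,t^w)$ of each $w\in W$. The average of the witnesses of $w$ and $-w$ is a witness of $0$. As all weights are nonnegative,

$$\sum_i\theta^w_i\|\psi_i\|_2\le4H\qquad(w\in W). \tag{13}$$

**Step 3: A far step is available when (12) fails.** We first show that, with fewer than $6T$ exceptions, each coordinate $k$ admits a vector $w^k\in W$ with $w^k_k\ge1/2$. On any set of $6T$ coordinates, the vectors of $E$ supported there form a space of dimension at least $3T$. Its orthogonal projector $P$ has a diagonal entry $P_{kk}\ge1/2$, and $w^k=Pe_k$ works. So there cannot be $6T$ exceptions.

Let $G$ be the set of coordinates $k$ such that:

- $w^k$ exists;
- $k$ is outside the supports of $w_1,\dots,w_{j-1}$;
- $|(F\psi_i)_k|\le\Gamma\|\psi_i\|_2$ for all $i<j$.

By (11), $G$ omits at most $6T+7T^2$ coordinates.

For $k\in G$, $\sigma=\pm1$ and $w\in W$, define the slack

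$$S_{k\sigma}(w)=t^w-\sigma X(\theta^w)_k .$$

The witness property gives $S_{k\sigma}(w)\ge\sigma w_k$. Also define

$$\pi(w)=\Big(t^w,\ \nu(\theta^w),\ P_A\sum_i\theta_i^w\phi_i\Big)\in\mathbb R^2\times A .$$

For $k\in G$, the $k$-th coordinate of the base point is zero, and $X(\theta)_k=\sum_i\theta_i(F\phi_i)_k-\nu(\theta)u_k$. By (13), there is thus a linear functional $\mathcal L_{k\sigma}$ with

$$|S_{k\sigma}(w)-\mathcal L_{k\sigma}(\pi(w))|\le4H\Gamma\qquad(w\in W). \tag{14}$$

The finitely many vectors $\pi(\pm w^k)$, $k\in G$, span a space of dimension $n'$ with $1\le n'\le n$. Among them choose a basis $\pi(w^{(1)}),\dots,\pi(w^{(n')})$ of maximal volume, that is, a barycentric spanner [2]. By Cramer's rule, each $\pi(\pm w^k)$ is a combination of this basis with coefficients in $[-1,1]$.

Let $G'$ be $G$ with the supports of $w^{(1)},\dots,w^{(n')}$ removed. For $k\in G'$, all the slacks $S_{k\sigma}(\pm w^{(a)})$ are nonnegative. Applying (14) first to $\sigma w^k$ and then to the basis,

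$$\tfrac12\le S_{k\sigma}(\sigma w^k)\le4H\Gamma+\sum_{a}\big|\mathcal L_{k\sigma}(\pi(w^{(a)}))\big|\le\tfrac14+\sum_aS_{k\sigma}(w^{(a)}).$$

Let $(\bar\theta,\bar t)$ be the average of the $2n'$ witnesses of the vectors $\pm w^{(a)}$. It is a witness of $0$, and the last display gives

$$\bar t-|X(\bar\theta)_k|\ge\frac1{8n}\ge2\Gamma\qquad(k\in G').$$

Let $P_j$ project onto the vectors of $E'$ supported on $G'$. By (10), its rank is at least $p/2$. Under condition (a), $(\bar\theta,\bar t)$ is a witness of $2f_j$, so the far step is valid.

**Step 4: Mixing loses at most half of the far mass.** Fix an outcome that completes all $T$ rounds. Apply Lemma 5 to $\mathcal S=\{0,\phi_1,\dots,\phi_T\}$. Put $\delta_j=1-\|\phi_j\|_1$. We prove by induction that

$$\delta_j\le-\frac4H\,\Phi(\phi_j). \tag{15}$$

After an idle or far step, $\delta_j=0$ and (15) holds.

After a mixing step, put $\lambda_i=\theta_i/(2+\sum_l\theta_l)$ and $\lambda_0=1-\sum_{i\ge1}\lambda_i=2/(2+\sum_l\theta_l)$. Then $\phi_j$ is the mean of the points $0,\phi_1,\dots,\phi_{j-1}$ under these weights, and

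$$\delta_j=\lambda_0+\sum_{i\ge1}\lambda_i\delta_i .$$

Average the inequality of Lemma 5 at $x=\phi_j$ with the same weights. The linear term vanishes. Since $\Phi(0)\le0$ and $Q_{\phi_j}\in\mathcal Q$, condition (12) gives

$$\sum_{i\ge1}\lambda_i\Phi(\phi_i)\ \ge\ \Phi(\phi_j)+\tfrac12\sum_{i\ge1}\lambda_i\|Q_{\phi_j}\phi_i\|_2\ \ge\ \Phi(\phi_j)+\frac H4\lambda_0 .$$

Together with the induction hypothesis, this proves (15). Consequently, $\delta_j\le12\sqrt{\log p}/H=1/2$ for every $j$.

**Step 5: Conclusion.** Every point of $K_T$ is the sum of a vector in $\operatorname{span}(w_i)$ and a vector $F\phi$ orthogonal to it. By Step 4, $\phi\ge0$ and $\|\phi\|_1\ge1/2$. The columns of $F$ on the support of $\phi$ are orthogonal, and they have norm at least $16T$ by (a) and (10). Hence every point of $K_T$ has norm at least

$$16T\|\phi\|_2\ge8\sqrt T .$$

On the other hand, $\|c_T\|_2\le2\sqrt T$, because the $w_i$ are orthogonal.

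Choose $e$ with $\|e\|_2=2\sqrt T$, orthogonal to $\hat x$ and to all $h_i,w_i,f_i$. Set

$$K=\operatorname{conv}(K_T,\ c_T+e).$$

By (5), all answers are valid for $g=\iota_K$. Moreover, $\|x^\star\|_2\le\|c_T+e\|_2\le R$.

Write $x^\star=(1-\lambda)v+\lambda(c_T+e)$ with $v\in K_T$. The component of $x^\star$ in the range of $F$ has norm at least $8(1-\lambda)\sqrt T$. Therefore $\lambda\ge1-\sqrt2/4>0.6$. Taking components along $e$,

$$\|\hat x-x^\star\|_2\ge2\lambda\sqrt T=\frac{\lambda R}{\sqrt2}>\frac25\|x^\star\|_2 .$$

Thus $T$ calls do not suffice for relative accuracy $2/5$. □
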